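# Wrapper induction without indices: The cost of repeated values

Claude

*Autonomous unpublished manuscript*

**Abstract**

An extraction system can be taught by marking where the wanted values lie in a page, or by supplying only the values. Kushmerick's theory of wrapper induction uses the first kind of example and treats the two as computationally equivalent. We ask whether they are. For his four tabular classes (LR, HLRT, OCLR and HOCLRT), with the number $K$ of attributes part of the input, the answer changes twice as values begin to repeat. If each value occurs once in its page, a consistent wrapper can be found in polynomial time. If a value may occur twice, consistency is NP-complete, even for one page, and takes time $n^{\Omega(K)}$ on text of length $n$ under the Exponential Time Hypothesis (ETH). Nevertheless, the wrapper's output can still be PAC-learned in polynomial time, by a hypothesis that is not a wrapper. If a value may occur three times, learning by any efficient hypothesis is at least as hard as learning DNF. Finally, for LR, asking for $O(K\log^2 n)$ positions restores polynomial time at any level of repetition. With one tuple per page $O(K\log n)$ positions suffice, which under ETH is optimal for deterministic algorithms.

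*Keywords:* Wrapper induction; Information extraction; Programming by example; Computational learning theory

## 1. Introduction

The data on a web page is often easier to obtain than its location. A user can type the records she wants, and an old database can supply the records of a site that has changed its format. In both cases the learner is told which strings to extract, but not where they are.

Kushmerick [13] showed that four classes of delimiter-based wrappers can be learned in polynomial time. His algorithms read *labels*, which give the indices of every value. When introducing labels, he remarks that they are "computationally equivalent" to the literal strings [13, Section 2]. Strings are certainly easy to compute from indices. His theorems do not need the converse, and to our knowledge it has not been examined.

Fig. 1 shows what can go wrong.

```
<U>Oslo</U> <I>40</I> <B>Oslo</B> <I>55</I>
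```
*Fig. 1. A page from a fictitious fare listing. The wanted content is ⟨Oslo, 55⟩.*

Let both right delimiters be `<`. The left delimiters $\ell_1$ = `<B>` and $\ell_2$ = `<I>` extract the wanted content. So do $\ell_1$ = `<U>` and $\ell_2$ = `B> <I>`, which use the other occurrence of Oslo. But the mixture $\ell_1$ = `<U>`, $\ell_2$ = `<I>` extracts ⟨Oslo, 40⟩. The efficient algorithms of [13] rest on the independence of such delimiters, and one repeated value has destroyed it.

We determine how much repetition can be tolerated. Our results fall under three headings.

**I — FINDING A WRAPPER.** A consistent wrapper can be found in polynomial time when each value is the first suitably delimited candidate (Theorem 1). When values may occur twice the problem is NP-complete, and under ETH exhaustive search is optimal up to a constant factor in the exponent (Theorem 3).

**II — PREDICTING ITS OUTPUT.** With two candidates per value, the content of new pages can still be predicted in polynomial time (Theorem 2). With three occurrences, prediction is at least as hard as learning DNF (Theorem 4).

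**III — ASKING FOR INDICES.** For LR, a number of indices that is polylogarithmic in the amount of text and linear in $K$ removes both obstacles. We also give a nearly matching lower bound under ETH (Theorem 5).

| Occurrences per value | Finding a consistent wrapper | Predicting content |
|---|---|---|
| 1 | polynomial | polynomial |
| at most 2 | NP-hard | polynomial |
| at most 3 | NP-hard | DNF-hard |

*Fig. 2. Learning from literal content with $K$ unbounded, for each of LR, HLRT, OCLR and HOCLRT.*

Section 2 defines the problems, and Sections 3 and 4 give the algorithms and the reductions. Section 5 treats requests for indices. Earlier work and open questions follow in Sections 6 and 7.

## 2. Wrapper induction from literal content

**Wrappers and steps.** A page $P$ is a string over a fixed alphabet with at least eight letters. Write $\mathsf{find}(d,p)$ for the first index $\ge p$ at which an occurrence of $d$ starts, or $\infty$ if there is none.

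An LR wrapper consists of nonempty delimiters $\ell_1,r_1,\dots,\ell_K,r_K$. HLRT adds $h,t$, OCLR adds $o,c$, and HOCLRT adds all four. Throughout, $\mathcal W$ is any one of these classes. The *rule* $\sigma_k$ for attribute $k$ is the pair $\langle\ell_k,r_k\rangle$, except that $\sigma_1$ also includes the additional delimiters.

Fig. 3 restates the execution procedures of [13] one value at a time. Step $j$ concerns attribute $\kappa(j)=((j-1)\bmod K)+1$. Step 1 starts from pointer $e_0=0$. If step $j$ extracts the interval $[b_j,e_j)$, then step $j+1$ starts from $e_j$.

```
procedure step(j, rule σ, page P, pointer p)
  k ← κ(j)
  if k = 1 then
    if j = 1 and σ has h then p ← find(h, p)
    if j > 1 and σ has c then p ← find(c, p)
    p' ← find(o, p) if σ has o, else find(ℓ_1, p)          [i]
    if σ has t and find(t, p) ≤ p' then return STOP
    if p' = ∞ then return STOP
    p ← p'
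  b ← find(ℓ_k, p) + |ℓ_k|;  e ← find(r_k, b)
  return [b, e)
```
*Fig. 3. One step. It fails if any search outside line [i] returns ∞.*

**Content.** Suppose $W$ extracts at least one tuple from $P$ and then stops without failing. Its *content* on $P$ is the list $v_1,\dots,v_m$ of extracted strings. The $b_j$ increase strictly, so $K\le m\le |P|$. We use two further facts.

- **(F1)** If $W$ has a content on $P$, then every delimiter of $W$ is a substring of $P$. One page of length at most $n$ therefore leaves at most $n^{12}$ *candidate rules* per attribute.
- **(F2)** Steps preserve order. If the same step with the same rule extracts $[b,e)$ from pointer $p$ and $[b',e')$ from pointer $p'\ge p$, then $b\le b'$. This holds because $\mathsf{find}$ is nondecreasing in the pointer.

**Multiplicity and ambiguity.** The *multiplicity* of a page with a content is the largest number of times any $v_j$ occurs in the page as a substring. Our hardness results bound the multiplicity.

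Real tables repeat values from row to row, so our algorithms use a more forgiving measure. Match the values greedily, ignoring delimiters:
$$g_0=0,\qquad g_j=\mathsf{find}(v_j,g_{j-1})+|v_j|.$$
Let $\sigma$ be a rule with left and right delimiters $\ell,r$. A *copy* of $v_j$ under $\sigma$ is an occurrence that starts at or after $g_{j-1}$, is immediately preceded by $\ell$, and is immediately followed by $r$. The copies can be computed from $P$, $\sigma$ and $v_1,\dots,v_j$.

If $W$ produces the content, then $g_j\le e_j$ by induction, so $[b_j,e_j)$ is a copy under $W$'s own rule. Its *rank* $\rho_j$ is its place among these copies, counting from the left. The *ambiguity* of $W$ on $P$ is $\max_j\rho_j$. Ambiguity never exceeds multiplicity, and it can be one even when a value appears in every row.

**The two problems.** In the *consistency problem* we are given $K$ and example pages of total length $n$, each with a list of strings. We seek a wrapper in $\mathcal W$ that has these lists as its contents. By (F1), the decision version is in NP, and exhaustive search takes time $n^{O(K)}$.

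In the *prediction problem*, pages of length at most $n$ are drawn from an unknown distribution, and each comes with its content under an unknown target in $\mathcal W$. The class is *predictable* if, in time $\mathrm{poly}(n,1/\varepsilon,1/\delta)$, a learner can output a polynomial-time hypothesis that, with probability at least $1-\delta$, has error at most $\varepsilon$. A prediction counts as correct only if the whole content is right. A bound on multiplicity or ambiguity applies to every page in the distribution's support.

"Polynomial" always means that the exponent is independent of $K$. The counting argument of [13, Section 6.1.2] applies equally to contents, so the obstacles below concern time rather than sample size.

## 3. Learning at low ambiguity

### 3.1. Ambiguity one

At ambiguity one, each rule determines the positions of its own values. Rules still interact, but only with their neighbors.

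**Theorem 1.** *There is a polynomial-time algorithm that finds a consistent wrapper in $\mathcal W$ whenever some consistent wrapper in $\mathcal W$ has ambiguity one on all the examples.*

**Proof.** For each example and each $j$ with $\kappa(j)=k$, say that a candidate rule for attribute $k$ *names* the first copy of $v_j$ under that rule. Discard a rule if one of these values has no copy. Also discard a rule for attribute 1 unless step 1 extracts the named interval in every example.

Draw an arc from a rule $\sigma$ for attribute $k$ to a rule $\sigma'$ for attribute $\kappa(k+1)$ if the following holds in every example, for every $j\le m$ with $\kappa(j)=k$. Step $j+1$, run with $\sigma'$ from the end of the interval that $\sigma$ names for $v_j$, extracts the interval that $\sigma'$ names for $v_{j+1}$, or returns STOP if $j=m$.

If $\sigma_1\to\dots\to\sigma_K\to\sigma_1$ are arcs, then by induction on $j$ this wrapper extracts the named intervals and stops. Conversely, a consistent wrapper of ambiguity one extracts exactly the intervals its rules name, so its rules form such a cycle. The graph has polynomial size by (F1). For each $\sigma_1$, one pass through its $K$ layers finds a cycle if there is one. □

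### 3.2. Ambiguity two

At ambiguity two, each step has a hidden bit, its rank, which may depend on all the earlier rules. What makes prediction possible is that a step cannot exchange the two ranks. It either passes the bit on unchanged or overwrites it. To know the current bit we therefore need only the last step that overwrote it, and only two rules are involved in that step.

**Experts.** A *context* for step $j$ is a page together with strings $v_1,\dots,v_{j-1}$. It is *correct* if these strings begin the target's content.

For $1\le i<j$ and rules $\sigma,\sigma'$, define $\mathsf{reach}_i(\sigma,\sigma')\subseteq\{1,2\}$ as follows. Run step $i$ with $\sigma'$ from the ends of the first two copies of $v_{i-1}$ under $\sigma$, as far as they exist. If $i=1$, run it from pointer 0 only. Include $\rho\in\{1,2\}$ if one of these runs extracts the $\rho$th copy of $v_i$ under $\sigma'$.

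An *expert* is a tuple $\langle j,i,\sigma,\sigma',\tau,\tau'\rangle$ with $1\le i<j\le n+1$. Its four rules are candidates for attributes $\kappa(i-1)$, $\kappa(i)$, $\kappa(j-1)$ and $\kappa(j)$, respectively. It is *awake* on a context for step $j$ if $\mathsf{reach}_i(\sigma,\sigma')$ is a singleton $\{\rho\}$.

An awake expert runs step $j$ with $\tau'$ from the end of the $\rho$th copy of $v_{j-1}$ under $\tau$, and predicts the extracted string. If that copy is missing or nothing is extracted, it predicts STOP.

For step 1 there is one expert for each candidate rule for attribute 1. It is awake on every context for step 1, and runs that step from pointer 0.

Write $E_{j,i}$ for the expert with indices $j,i$ whose four rules are the target's.

**Lemma 1.** *Suppose the target has ambiguity at most two on $P$. In a correct context for step $j\ge2$, the expert $E_{j,1}$ is awake, and the awake $E_{j,i}$ with the largest $i$ predicts correctly.*

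**Proof.** Let $R_i$ be $\mathsf{reach}_i$ for the target's rules. The target's actual pointer is among those tried, so $\rho_i\in R_i$. Only one pointer is tried for $i=1$, so $R_1$ is a singleton.

If $R_i=\{1,2\}$, then two pointers were tried and they led to different copies. By (F2), the earlier pointer led to the earlier copy. Hence $\rho_i=\rho_{i-1}$.

Take the largest $i<j$ for which $R_i$ is a singleton $\{\rho\}$. Then $\rho=\rho_i=\rho_{i+1}=\dots=\rho_{j-1}$. So $E_{j,i}$ runs the target's rule from the target's pointer. □

**The algorithm.** The lemma says that a short decision list of experts is always right. Fig. 4 learns it by the standard method of levels [4,9].

```
procedure predict(sequence of pages)
  take the candidate rules from the first page; give every expert level 1
  for each page
    starting from the empty list, repeat until STOP is predicted:
      follow an awake expert of least level (STOP if none is awake)
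      and append the string it predicts to the list
    output the list and receive the true content
    if they differ, add 1 to the level of the expert
      that made the first wrong prediction
```
*Fig. 4. On-line prediction at ambiguity two.*

**Theorem 2.** *On any sequence of pages of length at most $n$ on which a target in $\mathcal W$ has ambiguity at most two,* predict *takes $n^{O(1)}$ time per page and errs on $n^{O(1)}$ pages. Hence $\mathcal W$ is predictable at ambiguity at most two.*

**Proof.** By (F1) there are $n^{O(1)}$ experts, and they include all the $E_{j,i}$. No expert is awake beyond step $n+1$, so each page takes polynomial time.

The first wrong prediction on a page is made in a correct context. The target's expert for step 1 is never wrong, and stays at level 1. We claim that $E_{j,i}$ always has level at most $j-i$.

Consider the first update that would violate the claim. Then $E_{j,i}$, at level $j-i$, was followed and was wrong in a correct context. By Lemma 1, some $E_{j,i'}$ with $i'>i$ was awake. Its level was at most $j-i'<j-i$, so $E_{j,i}$ could not have been followed. This proves the claim.

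Every correct context thus has an awake expert of level at most $n$, and no expert is raised more than $n$ times. Each erroneous page raises one expert, which gives the mistake bound. A polynomial-time learner with a polynomial mistake bound yields a polynomial-time PAC learner, by testing each successive hypothesis on fresh examples [1]. □

## 4. Hardness

### 4.1. Pages as programs

Both reductions use pages on which the extracted strings reveal almost nothing about the wrapper's route.

**Cells.** Let $\mathsf{tag}_k=\mathtt{<z}^k\mathtt{>}$. All values have the form $\mathtt{[z}^i\mathtt{]}$. The *$k$-cell* with *strength* $s$ and value $v$ is the string
$$\mathtt a^s\ \mathsf{tag}_k\ v\ \mathtt{;}$$
A *decoy* is a string $\mathtt z^k\mathtt{>}$. Our pages are concatenations of cells and decoys, followed by `!`.

In such a page, a value occurs only as the value of a cell. The string $\mathtt a^x\mathsf{tag}_k$ occurs once in each $k$-cell of strength at least $x$, ending just before the value, and nowhere else.

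For a vector $x=(x_1,\dots,x_K)$ of nonnegative integers with $x_1=0$, let $W_x$ be the wrapper with $\ell_k=\mathtt a^{x_k}\mathsf{tag}_k$ and $r_k$ = `;`. Where the class requires them, take $h=o=\mathsf{tag}_1$, $c$ = `;` and $t$ = `!`.

**Programs.** A *program* has $K$ layers, each an ordered set of nodes with strengths and values. Layer 1 has a single node $u_1$. For each $k<K$ there is a nondecreasing map $f_k$ from layer $k$ to layer $k+1$.

The *path* of $x$ is $u_1,u_2,\dots$, where $u_{k+1}$ is the least node $\ge f_k(u_k)$ of strength at least $x_{k+1}$. If there is no such node, the path is *stuck*.

To turn a program into text, first list layer $K$ in order. Then, for $k=K-1,\dots,1$, insert immediately before each node of layer $k+1$ its preimages under $f_k$, in order. Finally, replace every node of layer $k$ by its $k$-cell. We call the result a *block*, and allow decoys between its cells.

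**Lemma 2.** *Let a page consist of blocks followed by* `!`.

(a) *Suppose a wrapper has $\ell_k=\mathtt a^{x_k}\mathsf{tag}_k$ for all $k\ge2$. If a step for attribute $k<K$ ends at the semicolon of $u_k$, then the next extraction begins at the value of $u_{k+1}$. If the path is stuck there, the next step fails or extracts beyond the block.*

(b) *If the path of $x$ is stuck in no block, then $W_x$ extracts one tuple from each block, namely the values along the path.*

**Proof.** The maps $f_k$ are nondecreasing. Downward induction on $k$ therefore shows that each layer appears in the block in its own order, and that the first node of layer $k+1$ after a node $u$ of layer $k$ is $f_k(u)$. The search for $\ell_{k+1}$ meets the nodes $\ge f_k(u_k)$ in order and stops at the first sufficiently strong one. This proves (a).

For (b), each extraction by $W_x$ ends at its cell's semicolon. Every block has exactly one 1-cell. By Fig. 3, a step for attribute 1 therefore moves to the next block's 1-cell, or stops after the last block. □

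### 4.2. Two occurrences

ETH [10] asserts that, for some $\eta>0$, no deterministic algorithm decides 3-SAT on $\nu$ variables in time $O(2^{\eta\nu})$.

**Theorem 3.** *At multiplicity at most two, deciding consistency for $\mathcal W$ is NP-complete. Under ETH there is a constant $\gamma>0$ such that, for every fixed even $K\ge4$, it cannot be decided in time $O(n^{\gamma K})$. Both statements hold for a single example page. They also hold for sets of pages with one tuple each.*

**Proof.** Take a 3-CNF formula on $\nu$ variables and an integer $1\le q\le\nu$. Split the variables into $q$ groups of size $\lceil\nu/q\rceil$, padding if necessary. Identify the assignments to a group with $\{0,\dots,N\}$, where $N=2^{\lceil\nu/q\rceil}-1$. Each clause meets a set $I$ of at most three groups and *forbids* at most $(N+1)^3$ combinations $(\alpha_i)_{i\in I}$.

Put $K=2q+2$. The assignment $y_i$ to group $i$ will be represented by $x_{2i}=y_i$ and $x_{2i+1}=N-y_i$.

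*Construction.* Each block receives $K$ fresh values $v_1,\dots,v_K$, which form its required tuple. Unless we say otherwise, nodes of layer $k$ have value $v_k$ and strength $N$.

In a *two-track* program, each of the layers $2,\dots,K$ has an early node followed by a late node. The map $f_1$ points to the early node, and the other maps preserve tracks. We use four kinds of block.

- **A.** One node per layer, with the decoy $\mathtt z^k\mathtt{>}$ placed just before the $k$-cell for each $k\ge2$.
- **B.** One node per layer, all of strength $N+1$.
- **C.** For each group $i$ and each $0\le\theta<N$, a two-track program. The early node of layer $2i$ has strength $\theta$, and the late node of layer $2i+1$ has strength $N-\theta-1$.
- **D.** For each forbidden combination $(\alpha_i)_{i\in I}$, a two-track program. For $i\in I$, the early nodes of layers $2i$ and $2i+1$ have strengths $\alpha_i$ and $N-\alpha_i$. The early node of layer $K$ carries a further fresh value instead of $v_K$.

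Either concatenate the blocks into one page, or make each a page of its own. Every value occurs at most twice.

*What the blocks test.* Let $0\le x_k\le N$ for all $k$. In block C, the path is stuck exactly when $x_{2i}>\theta$ and $x_{2i+1}>N-\theta-1$. So the C blocks all yield their required tuples if and only if
$$x_{2i}+x_{2i+1}\le N\quad\text{for every } i. \tag{1}$$
In block D the path is never stuck. It yields the required tuple exactly when it leaves the early track, that is, when
$$x_{2i}>\alpha_i\ \text{ or }\ x_{2i+1}>N-\alpha_i\quad\text{for some } i\in I. \tag{2}$$

*From an assignment to a wrapper.* Let $y$ satisfy the formula. Set $x_1=x_K=0$, $x_{2i}=y_i$ and $x_{2i+1}=N-y_i$. Then (1) holds. Condition (2) says that $y_i\ne\alpha_i$ for some $i\in I$, so it holds too. By Lemma 2(b), $W_x$ is consistent.

*From a wrapper to an assignment.* Let $W\in\mathcal W$ be any consistent wrapper. The values of blocks A and B occur once, so their positions are forced. For $k\ge2$, the delimiter $\ell_k$ is thus a common suffix of a string ending in $\mathtt{>a}^N\mathsf{tag}_k$ and a string ending in $\mathtt a^{N+1}\mathsf{tag}_k$. Hence it is a suffix of $\mathtt a^N\mathsf{tag}_k$.

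If $\ell_k$ were shorter than $\mathsf{tag}_k$, it would occur in the decoy of block A, and the extraction would begin too early. Therefore $\ell_k=\mathtt a^{x_k}\mathsf{tag}_k$ with $0\le x_k\le N$.

In any other block, $v_1$ occurs once, so its extraction ends at the semicolon of $u_1$. Now apply Lemma 2(a) repeatedly. The path cannot be stuck, since $v_{k+1}$ occurs nowhere beyond the block. No value is a prefix of another, so $u_{k+1}$ must carry $v_{k+1}$, and the extraction again ends at a semicolon.

Every path therefore yields its required tuple, and (1) and (2) hold. Put $y_i=x_{2i}$. If $y$ contained a forbidden combination, then (1) would give $x_{2i+1}\le N-\alpha_i$ for all $i\in I$, contradicting (2). So $y$ satisfies the formula.

*Size.* The number $M$ of blocks satisfies $N\le M\le(N+1)^3\,\mathrm{poly}(\nu)$. Each block has at most $2K$ cells, of length $O(KM)$. Hence $n=O(K^2M^2)\le2^{6\nu/q}\,\mathrm{poly}(\nu)$.

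Taking $q=\nu$ proves NP-hardness. For the second statement let $\gamma=\eta/25$, and fix $q$. If $\gamma K<1$ there is not enough time to read the input. Otherwise, constructing the instance and running an $O(n^{\gamma K})$ algorithm would decide 3-SAT in time $2^{24\gamma\nu}\,\mathrm{poly}(\nu)$, because $K\le4q$. This contradicts ETH. □

A distribution may be concentrated on one page. So, unless RP = NP, the learner of Theorem 2 cannot be replaced by one that outputs a wrapper in $\mathcal W$.

### 4.3. Three occurrences

A third track lets the wrapper remember that some clause has already failed while it tests the next one. Each further track adds a level of alternation.

Let $\mathcal F(\nu,T,d)$ be the set of formulas on $\nu$ variables whose gates form a complete $T$-ary tree with $d$ levels. A gate at height 1 is the OR of an arbitrary set of literals. Higher gates are ANDs at even heights and ORs at odd heights. Thus $\mathcal F(\nu,T,2)$ is the class of $T$-clause CNF formulas.

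**Lemma 3.** *Let $K=2\nu T^{d-1}+2$. From an assignment $\xi$ one can compute, in time $\mathrm{poly}(K,d)$, a page $P_\xi$ with the following property. For each $F\in\mathcal F(\nu,T,d)$ there is a wrapper in $\mathcal W$ whose content on every $P_\xi$ is*
$$\mathtt{[z}^1\mathtt{]},\ \dots,\ \mathtt{[z}^{K-1}\mathtt{]},\ \mathtt{[z}^{K+F(\xi)}\mathtt{]}.$$
*The multiplicity is at most $d+1$.*

**Proof.** Let $J_1=\{0,1\}$. Obtain the integer interval $J_i$ from $J_{i-1}$ by adding a new least element if $i$ is even, and a new greatest element if $i$ is odd. The *states* are the $d+1$ elements of $J_d$.

We use two kinds of instruction. A *test* $(G,\lambda)$, for a bottom gate $G$ and a literal $\lambda$, sends state 0 to state 1 if $\lambda$ belongs to $G$ and is true under $\xi$. It changes nothing else. A *move* is a nondecreasing map on the states that depends on neither $F$ nor $\xi$.

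For each gate at height $i$, we build an instruction sequence that fixes all states outside $J_i$. It sends 0 to $\max J_i$ if the gate is true, and to $\min J_i$ otherwise. A bottom gate uses its $2\nu$ tests. For a higher gate, write $J_{i-1}=[\alpha,\beta]$. The moves below fix every state not mentioned.

- **AND.** Follow each child's sequence by the move sending $\beta$ to 0 and $[\alpha,\beta-1]$ to $\alpha-1$. At the end, send $[0,\beta]$ to $\beta$.
- **OR.** Follow each child's sequence by the move sending $\alpha$ to 0 and $[\alpha+1,\beta]$ to $\beta+1$. At the end, send $[\alpha,0]$ to $\alpha$.

These maps are nondecreasing because $\alpha\le0\le\beta$. For AND, the state returns to 0 after each child until some child is false. It then drops to $\alpha-1$, which all later instructions of this gate fix. The case of OR is symmetric.

Now turn the root's sequence into a program. Layers $2,\dots,K-1$ correspond to its tests in order, and each of the layers $2,\dots,K$ has node set $J_d$. The map $f_1$ points to 0. Each later $f_k$ is the composition of the moves that follow the test of layer $k$, up to the next test or the end.

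Every strength is 1, except that node 0 in the layer of $(G,\lambda)$ has strength 0 when $\lambda$ is true under $\xi$. Nodes of layer $k$ carry $\mathtt{[z}^k\mathtt{]}$, except that the greatest node of layer $K$ carries $\mathtt{[z}^{K+1}\mathtt{]}$. Let $P_\xi$ be this block followed by `!`. It does not depend on $F$.

Given $F$, set $x_k=1$ if layer $k$ is a test $(G,\lambda)$ with $\lambda\in G$, and $x_k=0$ otherwise. The path skips node 0 and lands on node 1 exactly when the test would change the state. So the path carries out the instructions, and Lemma 2(b) gives the stated content. □

**Theorem 4.** *If $\mathcal W$ is predictable at multiplicity at most three, then DNF formulas are PAC-learnable in polynomial time. If it is predictable at multiplicity at most $\log_2 n$, then so are all Boolean formulas.*

**Proof.** Lemma 3 converts each example $\langle\xi,F(\xi)\rangle$ into a page with its content. A correct prediction of the content of $P_\xi$ reveals $F(\xi)$.

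With $d=2$ this learns CNF, and hence DNF by complementing. For the second statement, Spira's balancing theorem [19] rewrites a formula of size $S$ in depth $O(\log S)$. Pushing negations down and duplicating subformulas puts it in $\mathcal F(\nu,2,d)$ with $d=O(\log S)$. Then $K$ is polynomial, and $n\ge2K\ge2^{d+1}$. □

Both conclusions are believed false. Daniely and Vardi [6, Theorem 3.1] rule out polynomial-time learning of DNF, assuming that for every polynomial stretch some constant-locality instance of Goldreich's generator is pseudorandom. Vardi [20, Corollary 3.3] does so assuming subexponential hardness of Learning with Errors. Kearns and Valiant [12] show that a polynomial-time learner for Boolean formulas would factor Blum integers in probabilistic polynomial time.

## 5. Highlighting

Labels supply every index and contents supply none. Between these extremes, the learner may receive the contents and ask the user to *highlight* selected values. A highlight of step $j$ on an example page returns the interval $[b^*_j,e^*_j)$ extracted by the target. In this section the class is LR, and the upper bounds allow any multiplicity.

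**Theorem 5.** *Let the examples come from an LR target, have total length $n$, and have at most $m$ values per page.*

(a) *A consistent wrapper can be found in polynomial time with $O(K\log n\,\log(m+1))$ highlights.*

(b) *If each page has one tuple, then $K(1+\lceil\log_2n\rceil)$ highlights suffice, also in polynomial time.*

(c) *Assume ETH, and take any deterministic polynomial-time algorithm for the task in (b). For every sufficiently large even $K$, it uses more than $\frac\gamma2K\log_2n$ highlights on infinitely many inputs of multiplicity at most two.*

**Proof.** Both algorithms begin by highlighting one whole tuple. Each $\ell_k$ is then a suffix of a known string, and each $r_k$ is a prefix of a known string. Only their lengths, which lie in $\{1,\dots,n\}$, remain unknown.

An occurrence of a longer candidate contains an occurrence of each shorter one, aligned at the appropriate end. So for a fixed pointer $p$,
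$$\mathsf{find}(\ell_k,p)+|\ell_k|\ \text{ and }\ \mathsf{find}(r_k,p)\ \text{ are nondecreasing in the delimiter's length.} \tag{3}$$

(a) For each delimiter keep an interval of lengths containing the target's, and let $W$ use the median lengths. If $W$ is consistent, return it. Otherwise take a page on which it is wrong. Let $j_0$ be the first step whose outcome (a string, STOP or failure) contradicts the content.

Say that a step *agrees* if $W$ and the target extract the same interval there, or both stop. By convention step 0 agrees, and step $j_0$ does not. One highlight tests any step between them. Bisection therefore finds a $j$ such that step $j-1$ agrees and step $j$ does not, using $O(\log(m+1))$ highlights. Highlight step $j$ as well, unless the target stops there, in which case put $b_j^*=\infty$.

Both wrappers begin step $j$ at the same pointer $p$. Let $k=\kappa(j)$, and compute $b=\mathsf{find}(\ell_k,p)+|\ell_k|$ for $W$. If $b\ne b_j^*$, then (3) tells us whether $W$'s $\ell_k$ is too short or too long. If $b=b_j^*$, then both are finite and $\mathsf{find}(r_k,b)\ne e_j^*$, so (3) tells us the same about $r_k$. Either way one interval is halved. There are thus at most $2K\log_2n$ such rounds.

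(b) Take $k=1,\dots,K$ in turn, assuming that $e^*_{k-1}$ is known on every page. Group the candidate lengths of $\ell_k$ by the vector of starting positions that they produce on the pages. By (3), the groups are intervals.

Two adjacent groups differ on some page. By (3) again, highlighting step $k$ on that page tells us on which side of their boundary the target's length lies. So $\lceil\log_2n\rceil$ highlights identify its group. This gives $b_k^*$ and $e_k^*=b_k^*+|v_k|$ on every page. Once all indices are known, the delimiters can be chosen independently, as in [13, Section 3.2].

(c) Suppose the algorithm takes time $O(n^C)$, where $C$ is also large enough to cover checking a wrapper. Fix an even $K\ge\max(4,2C/\gamma)$. Suppose the algorithm stays within the stated number of highlights on all but finitely many inputs of multiplicity at most two.

Given an instance from Theorem 3 with one tuple per page, run the algorithm on every possible sequence of answers. Abort any run that exceeds either bound, and check each wrapper returned. A highlight has at most two possible answers, so there are at most $n^{\gamma K/2}$ runs.

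If a consistent wrapper exists, it can serve as the target, and the run that receives its answers succeeds. We have decided consistency in time $O(n^{\gamma K})$, contradicting Theorem 3. □

## 6. Related work

**Wrapper induction.** The classes and their polynomial-time learners from indices are due to Kushmerick [13], following work with Weld and Doorenbos [14]. The nearest thing to our setting in [13] is *corroboration* (Section 7), which chooses among candidate positions by requiring that a consistent wrapper exist. The instances of Theorem 3 have one candidate for each first attribute and at most two for every other value. So this choice is NP-hard for a given attribute order, even with one perfect recognizer and no false negatives. Dalvi, Kumar and Soliman [5] learn wrappers from noisy automatic annotations by enumerating and ranking them.

**Programming by example.** Synthesizers such as Gulwani's [8] work from literal outputs and keep track of the different places each might have come from. Mayer, Hamza and Kunčak [15] prove that consistency is NP-complete for a class of tree-to-string functions, and recover polynomial time by questioning the user. The bisection in Theorem 5(a) is in the spirit of Shapiro's algorithmic debugging [18].

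**Greedy matching and monotone programs.** The closest hardness results we know are those of Angluin, Aspnes, Eisenstat and Kontorovich [2]. They show that languages defined by containing a subsequence are NP-hard to learn properly, and cryptographically hard to learn at all. Simulating formulas by greedy matching is an idea found in their work. Our reductions need only two and three occurrences per value, and Theorems 1 and 2 show that the problems become easy just below these numbers.

The programs of Section 4.1 are monotone branching programs. The simulation of depth $d$ by width $d+1$ adapts the known correspondence between such programs and bounded-depth circuits, due to Barrington, Lu, Miltersen and Skyum [3] and developed by Doron et al. [7]. That order-preserving programs of width two are decision lists [17] is an elementary case of the same correspondence. Lemma 1 shows that a wrapper's content can be predicted by such a list over polynomially many experts.

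**Hidden computation.** Pitt and Valiant [16] separated finding a consistent hypothesis within a class from learning that class. Joshi et al. [11] separate learning from full traces from learning from final answers. In our setting every step's output is visible, and the gap comes from hiding which of two or three identical strings was read.

## 7. Discussion and future work

Unless P = NP, indices and literal strings are not interchangeable as training data for wrapper induction. A second occurrence of a value makes a wrapper hard to find and, if DNF is hard to learn, a third makes its output hard to predict. For LR, a few well-chosen highlights remove the difficulty.

The hardness results require $K$ to grow, since exhaustive search is polynomial for each fixed $K$. The exponents in Theorems 1 and 2 are large, and a practical predictor would need a much smaller pool of experts. For pages with many tuples, a factor of $\log m$ separates the bounds in Theorem 5.

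Finally, we have not treated the nested classes N-LR and N-HLRT. A nested wrapper reacts to the delimiters of earlier attributes as it passes them, so it cannot change tracks silently in our blocks. We do not know whether its thresholds are also two and three.

## References

[1] D. Angluin, Queries and concept learning, Machine Learning 2 (1988) 319–342.

[2] D. Angluin, J. Aspnes, S. Eisenstat, A. Kontorovich, On the learnability of shuffle ideals, J. Machine Learning Research 14 (2013) 1513–1531.

[3] D.A.M. Barrington, C.-J. Lu, P.B. Miltersen, S. Skyum, Searching constant width mazes captures the AC⁰ hierarchy, in: Proc. STACS, 1998.

[4] A. Blum, On-line algorithms in machine learning, in: Online Algorithms: The State of the Art, Springer, 1998.

[5] N. Dalvi, R. Kumar, M. Soliman, Automatic wrappers for large scale web extraction, Proc. VLDB Endowment 4 (4) (2011).

[6] A. Daniely, G. Vardi, From local pseudorandom generators to hardness of learning, in: Proc. COLT, 2021; arXiv:2101.08303.

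[7] D. Doron, R. Meka, O. Reingold, A. Tal, S. Vadhan, Pseudorandom generators for read-once monotone branching programs, in: Proc. RANDOM, 2021.

[8] S. Gulwani, Automating string processing in spreadsheets using input-output examples, in: Proc. POPL, 2011.

[9] D. Helmbold, R. Sloan, M. Warmuth, Learning nested differences of intersection-closed concept classes, Machine Learning 5 (1990) 165–196.

[10] R. Impagliazzo, R. Paturi, On the complexity of k-SAT, J. Comput. System Sci. 62 (2001) 367–375.

[11] N. Joshi, G. Vardi, A. Block, S. Goel, Z. Li, T. Misiakiewicz, N. Srebro, A theory of learning with autoregressive chain of thought, in: Proc. COLT, 2025.

[12] M. Kearns, L. Valiant, Cryptographic limitations on learning Boolean formulae and finite automata, J. ACM 41 (1994) 67–95.

[13] N. Kushmerick, Wrapper induction: Efficiency and expressiveness, Artificial Intelligence 118 (2000) 15–68.

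[14] N. Kushmerick, D. Weld, R. Doorenbos, Wrapper induction for information extraction, in: Proc. IJCAI, 1997, pp. 729–735.

[15] M. Mayer, J. Hamza, V. Kunčak, Polynomial-time proactive synthesis of tree-to-string functions from examples, arXiv:1701.04288, 2017.

[16] L. Pitt, L. Valiant, Computational limitations on learning from examples, J. ACM 35 (1988) 965–984.

[17] R. Rivest, Learning decision lists, Machine Learning 2 (1987) 229–246.

[18] E. Shapiro, Algorithmic Program Debugging, MIT Press, 1983.

[19] P. Spira, On time-hardware complexity tradeoffs for Boolean functions, in: Proc. 4th Hawaii Internat. Conf. System Sciences, 1971, pp. 525–527.

[20] G. Vardi, Hardness of learning juntas and decision trees from subexponential LWE, arXiv:2611.41514, 2026.
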